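# The Age-Energy Tradeoff with an Unknown Harvesting Rate: Asymptotically Tight Bounds on Battery and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source with a battery of $B$ units, instantaneous transmissions and Poisson energy arrivals of known rate $\mu$ minimizes its average Age of Information with a monotone threshold policy. The thresholds depend on $\mu$. We determine how well a single policy can perform over a range of rates. We consider policies that carry only the battery level and one of $M$ memory states from one update to the next; threshold policies have $M=1$. If the rate is known within a factor $R$, the smallest worst-case relative excess over the infinite-battery age $1/(2\mu)$ is of order $\min\{1,\,B^{-2}+\ln R/(MB)\}$. For fixed $R>1$ and $M=o(B)$, it is asymptotic to $\ln R/(2MB)$. More generally, a small and slowly varying tolerance $\varepsilon(\mu)$ requires $MB\ge(1-o(1))\int d\mu/(2\mu\varepsilon(\mu))$. Explicit monotone thresholds attain this bound, up to a factor $1+o(1)$ and $O(\varepsilon_{\min}^{-1/2})$ further battery units.

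**Index Terms:** Age of Information; age-energy tradeoff; threshold policy; unknown harvesting rate; finite memory; battery capacity

## I. INTRODUCTION

The Age of Information (AoI) [1] measures how stale a destination's knowledge of a source is. If the freshest update delivered by time $t$ was generated at time $u(t)$, the age is
$$\Delta(t)=t-u(t).$$
When updates are powered by harvested energy, the smallest achievable time average of $\Delta(t)$ decreases with the harvesting rate. This curve is the age-energy tradeoff.

Age minimization under energy harvesting began with [2], [3]. For Poisson arrivals of rate $\mu$, the unit-battery problem was solved in [4], [5]. It was also shown in [5] that the optimal age with an infinite battery is $1/(2\mu)$, and that a policy tuned to $\mu$ comes within a factor $1+O(\ln^2B/B^2)$ of it with $B$ units.

Bacinoglu, Sun, Uysal-Biyikoglu and Mutlu [6] showed that a monotone threshold policy is optimal for every $B$, and that its full-battery threshold equals the optimal average age. The threshold structure was obtained by a Lagrangian method in [7] and extended to nonlinear penalties in [8].

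The optimal thresholds for average age are proportional to $1/\mu$, so each point of the tradeoff curves in [6] is achieved by a different policy. A sensor's thresholds may have to be chosen before its harvesting rate is known. Learning algorithms have been proposed for this situation, e.g., in [9], and they store additional information. This raises two questions. How much of the curve can one threshold policy achieve, and how much does additional memory help?

Related work on utility maximization suggests that knowing the rate matters. Without statistical knowledge, a gap $\varepsilon$ is achieved in [10] with storage $O(1/\varepsilon)$. With a known mean, the gap in [11] is of order $\ln^2B/B^2$, in line with the square-root law of [12]. In finite-memory statistics, the best $n$-state estimator of a Bernoulli parameter has mean-square error of order $1/n$ [13], [14]. That bound does not apply here, because exponential inter-arrival times have unbounded likelihood ratios. We are not aware of an earlier converse for age minimization that quantifies the battery cost of an unknown rate.

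This paper works in the model of [6] and makes the following contributions:

- We prove a lower bound on the product of battery size and memory size needed to stay within a small, slowly varying tolerance of $1/(2\mu)$ on an interval of rates. It allows randomization and arbitrary stopping rules between updates.
- We construct monotone thresholds that match the bound, including its constant, up to an additive term of order $\varepsilon_{\min}^{-1/2}$ in the battery size.
- We deduce that on a fixed range of rates with ratio $R>1$, the best threshold policy has worst-case relative excess $(1+o(1))\ln R/(2B)$. With a known rate the excess is of order $B^{-2}$. For large $B$, order $B\ln R$ memory states are necessary and sufficient to recover that order.

## II. SYSTEM MODEL

Energy units arrive as a Poisson process of rate $\mu$. The battery holds at most $B$ units, and arrivals to a full battery are lost. An update uses one unit and is delivered instantly. Let $E(t)$ be the battery level, let $0=Z_0\le Z_1\le\cdots$ be the update instants, and let $X_k=Z_k-Z_{k-1}$. The battery is initially empty and the initial age is zero.

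**Definition 1.** A *threshold policy* updates as soon as $E(t)\ge1$ and $\Delta(t)\ge\tau_{E(t)}$. It is *monotone* if $\tau_1\ge\cdots\ge\tau_B$.

Our lower bounds hold for a larger class.

**Definition 2.** An *$M$-state policy* is, just after the $k$-th update, in a state
$$S_k=(E_k,m_k)\in\{0,\dots,B-1\}\times\{1,\dots,M\},$$
where $E_k$ is the battery level and $S_0=(0,1)$. Let $N(t)$ count the arrivals in $(Z_k,Z_k+t]$. The duration $X_{k+1}$ is a stopping time of $N$, which may use fresh independent randomness, and it satisfies $E_k+N(X_{k+1})\ge1$. The next memory state is chosen from the information available at that stopping time, and
$$E_{k+1}=\min\{E_k+N(X_{k+1}),B\}-1.$$
The stopping rule and the memory rule are determined by $S_k$. They do not depend on $k$, $Z_k$ or $\mu$.

Such a policy may use unlimited working memory between updates, but only $S_k$ survives an update. Every threshold policy is a 1-state policy.

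The average age and the *relative excess* of a policy $\pi$ at rate $\mu$ are
$$\bar\Delta_\pi(\mu)=\limsup_{t\to\infty}\frac1t\,\mathbb E_\mu\!\int_0^t\Delta(t')\,dt',\qquad r_\pi(\mu)=2\mu\bar\Delta_\pi(\mu)-1 .$$
For example, updating at every arrival gives $r_\pi\equiv1$.

**Definition 3.** A *tolerance* on $I=[\mu_-,\mu_+]\subset(0,\infty)$ is a continuous function $\varepsilon:I\to(0,\infty)$. A policy *meets* it if $r_\pi(\mu)\le\varepsilon(\mu)$ for all $\mu\in I$. The tolerance is *$\gamma$-regular* if $v(s)=\sqrt{\varepsilon(e^s)}$ satisfies
$$v(s)\le\gamma,\qquad |v(s)-v(s')|\le\gamma|s-s'| .$$

For any $\gamma>0$, every positive Lipschitz function on $I$ becomes $\gamma$-regular after multiplication by a small enough constant. We write $\varepsilon_{\min}=\min_I\varepsilon$ and
$$\Lambda(\varepsilon)=\int_I\frac{d\mu}{2\mu\,\varepsilon(\mu)} .$$
Our goal is to find the pairs $(B,M)$ for which a given tolerance can be met.

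## III. MAIN RESULTS

We start with the converse.

**Theorem 1.** *For each $\delta\in(0,1)$ there is $\gamma>0$, depending only on $\delta$, such that the following holds. If an $M$-state policy with battery size $B$ meets a $\gamma$-regular tolerance $\varepsilon$, then*
$$MB\ge(1-\delta)\,\Lambda(\varepsilon).$$
*If it meets any tolerance $\varepsilon$, regular or not, then $B\ge1/(10\sqrt{\varepsilon_{\min}})$.*

To explain the bound, define the timing error of a state $\sigma$ at rate $\mu$ by
$$a_\sigma(\mu)=\Big(\mathbb E_\mu\big[(\mu X_{k+1}-1)^2\mid S_k=\sigma\big]\Big)^{1/2}\in[0,\infty].$$
The theorem rests on two lemmas. The first says that a state is accurate only on a short range of rates.

**Lemma 1.** *If $a_\sigma(\mu)\le u$ and $a_\sigma(\nu)\le u$ with $u\le1/24$, then $|\ln(\nu/\mu)|\le2u(1+24u)$.*

The second says that each rate needs many accurate states, because random arrivals keep moving the battery level. Let $\varphi$ be the standard normal density, and put $\varphi_K(x)=\varphi(x)\mathbf 1\{x\le K\}$ for $x\in[0,\infty]$.

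**Lemma 2.** *Let $\pi$ be an $M$-state policy with $r_\pi(\mu)\le v^2$, where $0<v\le1$.*

*(a) $B\ge1/(10v)$.*

*(b) For each $\delta\in(0,1)$ there are $K<\infty$ and $v_0>0$, depending only on $\delta$, such that $v\le v_0$ implies*
$$\sum_\sigma\varphi_K\!\left(\frac{a_\sigma(\mu)}{v}\right)\ge\frac{1-\delta}{2v}.$$

Thus a rate needs order $\varepsilon^{-1/2}$ states, while a state serves a range of $\ln\mu$ of length of order $\varepsilon^{1/2}$. The Gaussian weight makes this count sharp. Part (b) is a discrete, approximate relative of Stam's inequality [15], and its proof borrows the idea of monotone transport to a Gaussian (see [16]).

Next, we show that the bound can be attained.

**Theorem 2.** *For each $\delta\in(0,1)$ there are $\gamma>0$ and $C<\infty$, depending only on $\delta$, such that a deterministic $M$-state policy meets a given $\gamma$-regular tolerance $\varepsilon$ whenever*
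$$B\ge(1+\delta)\frac{\Lambda(\varepsilon)}{M}+\frac{C}{\sqrt{\varepsilon_{\min}}}.$$
*For $M=1$ the policy is a monotone threshold policy. For $M>1$ it switches among $M$ monotone threshold policies.*

Apart from guard levels near the empty and full battery, the thresholds satisfy
$$\ln(\tau_\ell/\tau_{\ell+1})\approx2\,\varepsilon(1/\tau_\ell).\tag{1}$$
At rate $\mu$, the battery drifts to the levels whose thresholds are near $1/\mu$. Its level therefore records the rate, in addition to buffering the arrivals. The analysis uses the following non-asymptotic bound.

**Lemma 3.** *Let $\tau_1>\cdots>\tau_B=0$ and $y_\ell=\mu\tau_\ell$. Let $0<\eta\le1/10$ and $0<\kappa\le\eta^2$. Suppose that $y_1\ge1+2/\eta$ and*
$$y_\ell-y_{\ell+1}\le\kappa y_\ell+\eta\,\frac{(y_\ell-1)^2}{\max\{1,y_\ell\}},\qquad1\le\ell<B.\tag{2}$$
*Then this threshold policy has $r_\pi(\mu)\le(1+31\eta)\kappa/2$.*

For $M>1$, each memory state selects a table of thresholds for one band of rates. The memory changes only on rare events, following Hellman and Cover [17]. Here these events are energy outages that occur anyway, so no update is delayed to test the rate.

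For constant tolerances, the two theorems determine the minimax excess
$$r^*(B,M,R)=\inf_\pi\ \sup_{\mu_-\le\mu\le R\mu_-}r_\pi(\mu).$$
The infimum is over $M$-state policies with battery size $B$. By scaling, it does not depend on $\mu_-$.

**Theorem 3.** *Let $x=\ln R/(2MB)$.*

*(a) There are absolute constants $c_1,c_2>0$ such that, for all $B,M,R\ge1$,*
$$c_1\min\{1,x+B^{-2}\}\le r^*(B,M,R)\le c_2\min\{1,x+B^{-2}\}.$$

*(b) Along any sequence of parameters with $x\to0$ and $B^2x\to\infty$,*
$$r^*(B,M,R)=(1+o(1))\,\frac{\ln R}{2MB}.$$

For a known rate, a monotone threshold policy minimizes the average age over all online policies [6]–[8]. Hence the known-rate optimum is $r^*(B,1,1)=\Theta(B^{-2})$. Theorem 3 shows how far this optimality extends. As $B\to\infty$, a threshold policy can keep its excess within a constant factor of the known-rate optimum on an interval of rates only if the interval has relative width $O(1/B)$. On a fixed interval it loses a factor of order at least $B$. Non-monotone thresholds, randomization and other stopping rules do not improve even the leading constant of the best monotone thresholds.

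## IV. EXAMPLES

*Relative error.* For a constant tolerance $\varepsilon$ on a fixed range with ratio $R>1$, the smallest battery for a threshold policy is asymptotic to $\ln R/(2\varepsilon)$ as $\varepsilon\to0$. Each decade of rates therefore costs about $1.15/\varepsilon$ units. By (1), the thresholds are geometric outside the guard levels.

*Absolute error.* Suppose we require $\bar\Delta_\pi(\mu)\le1/(2\mu)+D$ on a fixed interval with $\mu_-<\mu_+$. Then $\varepsilon(\mu)=2D\mu$. For fixed $M$ and $D\to0$, the smallest battery is asymptotic to
$$\frac1{4DM}\left(\frac1{\mu_-}-\frac1{\mu_+}\right).$$
By (1), the thresholds are now nearly equally spaced, with spacing about $4D$.

## V. CONCLUSION

When the Poisson harvesting rate is unknown and memory is limited, the battery must store information about the rate as well as energy. For small, slowly varying tolerances, the cost is the integral $\Lambda(\varepsilon)$ divided by the number of memory states, and monotone thresholds attain it to first order whenever it dominates $\varepsilon_{\min}^{-1/2}$. Outside the regime of Theorem 3(b), we have determined only the order of $r^*$. All results concern long-run averages. The switching rule for $M>1$ may converge very slowly, and we make no claim about its transient behavior.

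## REFERENCES

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, 2012.

[2] B. T. Bacinoglu, E. T. Ceran, and E. Uysal-Biyikoglu, "Age of information under energy replenishment constraints," in *Information Theory and Applications Workshop*, 2015.

[3] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *IEEE ISIT*, 2015.

[4] B. T. Bacinoglu and E. Uysal-Biyikoglu, "Scheduling status updates to minimize age of information with an energy harvesting sensor," in *IEEE ISIT*, 2017.

[5] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," *IEEE Trans. Green Commun. Netw.*, vol. 2, 2018.

[6] B. T. Bacinoglu, Y. Sun, E. Uysal-Biyikoglu, and V. Mutlu, "Achieving the age-energy tradeoff with a finite-battery energy harvesting source," in *IEEE ISIT*, 2018, arXiv:1802.04724.

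[7] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," *J. Commun. Netw.*, vol. 21, 2019.

[9] E. T. Ceran, D. Gündüz, and A. György, "Learning to minimize age of information over an unreliable channel with energy harvesting," arXiv:2106.16037.

[10] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[11] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[12] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

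[13] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[14] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[15] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, 1959.

[16] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, vol. 161, 2002.

[17] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

## APPENDIX

### A. The Proof of Lemma 1

Assume $\mu<\nu$ and let $d=1-\mu/\nu$. Form the rate-$\nu$ process by adding an independent Poisson process of rate $\nu-\mu$ to the rate-$\mu$ process. Run the stopping rule of $\sigma$ on both with the same randomization, and call the results $X_\mu$ and $X_\nu$.

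With probability $e^{-2d}$, the two processes agree on $[0,2/\nu]$. On this event,
$$|\mu X_\mu-1|+|\nu X_\nu-1|\ge d .$$
Indeed, if $X_\nu\ge2/\nu$, the second term is at least 1. Otherwise $X_\mu=X_\nu=x$, and $d=(1-\mu x)+(\mu/\nu)(\nu x-1)$.

Minkowski's inequality gives $de^{-d}\le2u$, so $d\le2eu\le6u$. Using $e^d\le1/(1-d)$,
$$\ln\frac\nu\mu\le\frac d{1-d}\le\frac{2u}{(1-d)^2}\le\frac{2u}{1-12u}\le2u(1+24u).\qquad\blacksquare$$

### B. The Proof of Lemma 2

Rescale time so that $\mu=1$.

**Step 1: a stationary update interval.** All $X_k$ are finite almost surely, since otherwise the average age is infinite. The finite Markov chain $S_k$ eventually enters a recurrent class. On entry to a class with stationary law $p$, the empirical means of $X_k$ and $X_k^2$ converge almost surely to $\mathbb E_pX$ and $\mathbb E_pX^2$, which may be infinite. Energy causality gives $Z_n\to\infty$ and $\mathbb E_pX\ge1$.

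For $Z_n\le t<Z_{n+1}$,
$$\frac1t\int_0^t\Delta\ \ge\ \max\left\{\frac{\sum_{k\le n}X_k^2}{2Z_{n+1}},\ \frac{Z_n}{2(n+1)}\right\},$$
where the second bound follows from Cauchy–Schwarz. The lower limit of the left side is therefore infinite if $\mathbb E_pX=\infty$, and is at least $\mathbb E_pX^2/(2\mathbb E_pX)$ otherwise. By Fatou's lemma, some class has
$$\mathbb E_pX<\infty,\qquad \mathbb E_pX^2\le(1+v^2)\,\mathbb E_pX.$$

Consider one update interval of length $X$, started from a state $S$ with this law $p$. Let $J$ and $J'$ be the battery levels after its initial and final updates. They have the same law $q$, which we extend by zero to $\mathbb Z$. Let $W\ge0$ be the number of units lost, so that $J'=J-1+N(X)-W$.

Optional stopping gives $\mathbb EX=1+\mathbb EW$, and $(\mathbb EX)^2\le\mathbb EX^2$ gives $\mathbb EX\le1+v^2$. Hence
$$\mathbb E(X-1)^2+\mathbb EW=\mathbb EX^2-\mathbb EX\le v^2(1+v^2).\tag{3}$$

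Put $\tilde J=J-1+N(1)$ and $\xi=N(X)-N(1)$, so that $J'=\tilde J+\xi-W$. The variable $N(1)$ is Poisson with mean 1 and is independent of $S$. Optional stopping at $\min\{X,1\}$ and $\max\{X,1\}$ gives
$$\mathbb E[\xi\mid S]=\mathbb E[X-1\mid S],\qquad\mathbb E|\xi|=\mathbb E\big(\xi-(X-1)\big)^2=\mathbb E|X-1|\le2v.\tag{4}$$
In particular, $\mathbb E\xi^2=O(v)$.

**Step 2: a balance equation.** Let $f:\mathbb Z\to\mathbb R$ be bounded. Choose $F$ with $F(i+1)-F(i)=f(i)$, and write $\nabla f(i)=f(i)-f(i-1)$. For integers $n\ge0$,
$$F(j-1+n)-F(j)=(n-1)f(j-1)+\sum_{h\ge0}(n-1-h)^+\,\nabla f(j+h).$$
Let $g_h=\mathbb E(N(1)-1-h)^+$ for $h\ge0$. Then
$$g_0=e^{-1},\qquad\sum_hg_h=\mathbb E\binom{N(1)}2=\frac12,\qquad\sum_hhg_h=\mathbb E\binom{N(1)}3=\frac16.$$
Since $\mathbb EF(J)=\mathbb EF(J')$,
$$\sum_{h\ge0}g_h\,\mathbb E\nabla f(J+h)=\mathbb E\big[F(\tilde J)-F(J')\big].\tag{5}$$

By summation by parts, the left side equals $-\sum_if(i)\,(g*\nabla q)(i+1)$. If $|f|\le1$, the right side is at most $\mathbb E|\xi|+\mathbb EW\le4v$. Choosing the signs of $f$ gives $\|g*\nabla q\|_1\le4v$. On the other hand,
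$$\|g*\nabla q\|_1\ge\Big(g_0-\sum_{h\ge1}g_h\Big)\|\nabla q\|_1=\Big(\frac2e-\frac12\Big)\|\nabla q\|_1\ge\frac15\|\nabla q\|_1 .$$
Therefore
$$\|\nabla q\|_1\le20v,\qquad\max_iq(i)\le10v.\tag{6}$$
Since $q$ is supported on at most $B$ points, (a) follows.

**Step 3: a Gaussian test function.** Fix $A>0$. From now on, the constants in $O(\cdot)$ depend only on $A$. Let $c_A=\int_{-A}^A\varphi$, and let $G:[0,1]\to[-A,A]$ be the quantile function of the density $\varphi/c_A$ on $[-A,A]$. This function is smooth, with $G'=c_A/\varphi(G)$. Moreover $\omega_A:=\int_0^1G^2\le1$, and both $c_A$ and $\omega_A$ tend to 1 as $A\to\infty$.

Take $f(i)=G\big(\sum_{j\le i}q(j)\big)$. By (6),
$$\nabla f(i)=\frac{c_A\,q(i)}{\varphi(f(i))}+O(v^2),\qquad\|\nabla f\|_\infty=O(v),\qquad\mathbb Ef(J)^2=\omega_A+O(v).\tag{7}$$
The last estimate holds because $\mathbb Ef(J)^2$ is a Riemann sum for $\int G^2$ with mesh at most $10v$.

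We have
$$|\mathbb E\nabla f(J+h)-\mathbb E\nabla f(J)|\le h\|\nabla q\|_1\|\nabla f\|_\infty=h\,O(v^2).$$
So the left side of (5) is
$$\frac{c_A}2\sum_i\frac{q(i)^2}{\varphi(f(i))}+O(v^2).$$

For the right side, note that
$$|F(J')-F(\tilde J)-f(J)\xi|\le AW+\|\nabla f\|_\infty\,|\xi|\,\big(|N(1)-1|+|\xi|\big).$$
By (3), (4) and Cauchy–Schwarz, this has expectation $O(v^{3/2})$. The right side of (5) is thus
$$-\mathbb E[f(J)(X-1)]+O(v^{3/2})\le v+O(v^{3/2}),$$
where we used Cauchy–Schwarz with (3) and (7). Consequently,
$$\sum_i\frac{q(i)^2}{\varphi(f(i))}\le\frac{2v}{c_A}\big(1+O(\sqrt v)\big).\tag{8}$$

**Step 4: counting states.** Let $K=A+2$ and $b_\sigma=a_\sigma(\mu)/v$, and let $j_\sigma$ be the battery level of $\sigma$. By (3), $\mathbb Eb_S^2\le1+v^2$. Cauchy–Schwarz gives
$$\Big(\sum_\sigma\varphi_K(b_\sigma)\Big)\Big(\sum_\sigma\frac{p(\sigma)^2}{\varphi(f(j_\sigma))}\Big)\ge\Big(\mathbb E\Big[e^{(f(J)^2-b_S^2)/4}\,\mathbf 1\{b_S\le K\}\Big]\Big)^2.$$
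The second factor on the left is bounded by (8), because $p(\sigma)\le q(j_\sigma)$.

The random variable on the right is at least $1+(f(J)^2-b_S^2)/4$. If $b_S\le K$, this follows from $e^t\ge1+t$. If $b_S>K$, the claimed lower bound is negative. Its expectation is therefore at least $(3+\omega_A)/4-O(v)$. For small $v$ we obtain
$$\sum_\sigma\varphi_K(b_\sigma)\ge\frac1{2v}\left[c_A\Big(\frac{3+\omega_A}4\Big)^2-O(\sqrt v)\right].$$
Choosing $A$ large and then $v_0$ small proves (b). $\blacksquare$

### C. The Proof of Theorem 1

The last assertion is Lemma 2(a) if $\varepsilon_{\min}\le1$, and is trivial otherwise.

Take $K$ and $v_0$ from Lemma 2(b) with $\delta/2$ in place of $\delta$, and let $\gamma\le\min\{v_0,1/(24K)\}$. The integrals below are over $s\in[\ln\mu_-,\ln\mu_+]$. Each $a_\sigma$ is measurable, as can be seen by realizing all rates as time changes of one Poisson process. Apply Lemma 2(b) at the rate $e^s$, divide by $v(s)$, and integrate:
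$$\sum_\sigma\int\varphi_K\!\left(\frac{a_\sigma(e^s)}{v(s)}\right)\frac{ds}{v(s)}\ge\Big(1-\frac\delta2\Big)\Lambda(\varepsilon).\tag{9}$$

Fix $\sigma$. Its integrand vanishes outside $\mathcal S=\{s:a_\sigma(e^s)\le Kv(s)\}$. Suppose $\mathcal S$ is nonempty, and let $\bar v=\sup_{\mathcal S}v$. By Lemma 1, $\mathcal S$ has diameter at most $4K\bar v$. Regularity then gives $v\ge(1-4K\gamma)\bar v$ on $\mathcal S$.

For $0\le x\le K$, Lemma 1 also shows that $\{s:a_\sigma(e^s)\le x\bar v\}$ has measure at most $2x\bar v(1+24K\gamma)$. Since $\varphi_K$ is non-increasing, integrating over its level sets gives
$$\int\varphi_K\big(a_\sigma(e^s)/\bar v\big)\,ds\le2\bar v(1+24K\gamma)\int_0^K\varphi\le\bar v(1+24K\gamma).$$
On $\mathcal S$ we have $\varphi_K(a_\sigma/v)\le\varphi_K(a_\sigma/\bar v)$. Hence each of the $MB$ terms in (9) is at most $(1+24K\gamma)/(1-4K\gamma)$. Taking $\gamma$ small enough completes the proof. $\blacksquare$

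### D. The Proof of Lemma 3

Take $\mu=1$ and write $r=r_\pi(1)$. The process regenerates whenever an update empties the battery, and its cycles have finite moments, so the long-run averages below exist. Let $P_\ell$ be the fraction of time spent at level $\ell$. Put
$$d_\ell=y_\ell-y_{\ell+1},\qquad z_\ell=|y_\ell-1|,\qquad z_0=z_1,\qquad\Sigma=\sum_{\ell=0}^{B-1}P_\ell z_\ell^2 .$$
We bound $r$ in two ways, in which $\Sigma$ appears with opposite signs.

**First bound.** Since $y_B=0$, level $B$ is left instantly and no energy is lost. Updates therefore occur at rate 1. The stationary inter-update time satisfies $\mathbb EX=1$ and $r=\mathbb E(X-1)^2\ge0$. Transitions $\ell\to\ell+1$ and $\ell+1\to\ell$ alternate, so the fraction of updates that leave $\ell$ units in the battery is $P_\ell$.

An update that leaves $\ell\ge1$ units has $X\in[y_{\ell+1},y_\ell]$. An update that leaves none has $X=y_1$, unless its interval began with an empty battery and the first arrival came at a time $\zeta>y_1$. In that case $X=\zeta$. For a unit exponential $\zeta$,
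$$\mathbb E\big[\big((\zeta-1)^2-z_1^2\big)\mathbf 1\{\zeta>y_1\}\big]=2y_1e^{-y_1}.$$
Hence
$$r\le P_0\big(z_1^2+2y_1e^{-y_1}\big)+\sum_{\ell=1}^{B-1}P_\ell(z_\ell+d_\ell)^2.$$

We have $2y_1e^{-y_1}\le1\le\eta z_1^2$. Since $z_\ell\le\max\{1,y_\ell\}$, condition (2) gives $d_\ell\le\kappa(1+z_\ell)+\eta z_\ell\le\kappa+2\eta z_\ell$. Thus
$$(z_\ell+d_\ell)^2\le(1+\eta)(1+2\eta)^2z_\ell^2+(1+1/\eta)\kappa^2\le(1+6\eta)z_\ell^2+2\eta\kappa .$$
It follows that
$$r\le(1+6\eta)\Sigma+2\eta\kappa.\tag{10}$$

**Second bound.** For age $a\ge0$, define $V(a,0)=0$ and
$$V(a,\ell)=-\sum_{i=1}^{\ell-1}y_i^2-\big((y_\ell-a)^+\big)^2,\qquad1\le\ell\le B.$$
This function is bounded. It does not change at updates, because $V(a,\ell)=V(0,\ell-1)$ for $a\ge y_\ell$. By Poisson compensation, its drift
$$\mathcal LV(a,\ell)=\partial_aV(a,\ell)+V(a,\ell+1)-V(a,\ell)$$
has long-run average zero. Therefore $H=(1+\kappa)(2a-1)+\mathcal LV$ has long-run average $(1+\kappa)r$.

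At a level $1\le\ell<B$ we have $0\le a\le y_\ell$, and
$$2a-1+\mathcal LV=-z_\ell^2+(y_\ell-a)^2-\big((y_{\ell+1}-a)^+\big)^2\le-z_\ell^2+2d_\ell(y_\ell-a).$$
Also,
$$y_\ell(y_\ell-a)=(1-a)+(y_\ell-1)+(y_\ell-1)(y_\ell-a)\le1-a+2z_\ell+z_\ell^2.$$
Combining this with (2),
$$\begin{aligned}2d_\ell(y_\ell-a)&\le2\kappa(1-a)+4\kappa z_\ell+2\kappa z_\ell^2+2\eta z_\ell^2\\&\le2\kappa(1-a)+5\eta z_\ell^2+2\eta\kappa.\end{aligned}$$
The last step uses $4\kappa z_\ell\le2\eta z_\ell^2+2\kappa^2/\eta$ and $\kappa\le\eta^2$. Hence
$$H\le-(1-5\eta)z_\ell^2+(1+2\eta)\kappa.\tag{11}$$

Level 0 is entered at age zero and left at the next arrival. So the time-average law of the age at this level is the unit exponential. There $\mathcal LV=-((y_1-a)^+)^2$, and the conditional average of $H$ is
$$(1+\kappa)-\big(z_1^2+1-2e^{-y_1}\big)\le\kappa-(1-\eta)z_0^2 .$$
Thus (11) also holds on average at level 0. Averaging over all levels and using $r\ge0$,
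$$r+(1-5\eta)\Sigma\le(1+2\eta)\kappa.\tag{12}$$

In particular $\Sigma\le2.4\kappa$. Adding (10) and (12) gives $2r\le11\eta\Sigma+(1+4\eta)\kappa\le(1+31\eta)\kappa$. $\blacksquare$

### E. The Proof of Theorem 2

For an integer $\alpha\ge20$, set
$$\eta=\frac2\alpha,\qquad\beta=\alpha^2,\qquad\gamma=\frac\eta4,\qquad c=\frac2{(1+\eta)(1+32\eta)},\qquad\lambda=\frac2c(1+2\gamma^2)^2 .$$
Choose $\alpha$ so large that $\lambda\le1+\delta$. Let $v_*=\sqrt{\varepsilon_{\min}}$.

**The thresholds for $M=1$.** Extend $v$ to $\mathbb R$ by its endpoint values. Put $n=\lceil\alpha/v_*\rceil$ and $\theta=\ln(1+\beta/n)\le\alpha v_*$. Define
$$s_0=\ln\mu_--\theta,\qquad s_{i+1}=\min\{s_i+c\,v(s_i)^2,\ \ln\mu_++\theta\},$$
and stop on reaching $\ln\mu_++\theta$. In decreasing order, the thresholds are:

1. the lower guard $(1+\beta/i)/\mu_-$, for $i=\alpha,\dots,n$;
2. the main grid $e^{-s_0},e^{-s_1},\dots$;
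3. the upper guard $i/\big((i+\beta)\mu_+\big)$, for $i=n,\dots,0$.

Consecutive lists share an endpoint, which is counted once.

Fix $\mu=e^s\in I$ and let $\kappa=c(1+\eta)v(s)^2$. Then $\kappa\le2\gamma^2\le\eta^2$ and $y_1\ge1+\alpha=1+2/\eta$. We verify (2) for each consecutive pair of thresholds. Write $y$ for the larger one multiplied by $\mu$, and $d$ for their difference multiplied by $\mu$.

*Lower guard.* Let $\rho=\mu/\mu_-\ge1$. Then $y=\rho(i+\beta)/i$ and $d=\rho\beta/(i(i+1))$. Also,
$$\frac{(y-1)^2}{y}=y\Big(1-\frac1y\Big)^2\ge\frac{\rho\beta^2}{i(i+\beta)}.$$
The ratio of $d$ to this quantity is at most $\frac{i+\beta}{\beta(i+1)}\le\frac1\beta+\frac1{i+1}\le\eta$.

*Upper guard.* For $i\ge1$ we have $1-y\ge\beta/(i+\beta)$ and $d\le\beta/\big((i+\beta)(i+\beta-1)\big)$. Hence $d\le(2/\beta)(1-y)^2\le\eta(1-y)^2$.

*Main grid.* Here $y=e^{s-s_i}$ and $d\le c\,v(s_i)^2y$. Let $\psi=1-e^{-|s-s_i|}$. Regularity gives
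$$|v(s_i)-v(s)|\le\gamma\min\{1,|s-s_i|\}\le2\gamma\psi.$$
Therefore
$$c\,v(s_i)^2\le c(1+\eta)v(s)^2+4c(1+1/\eta)\gamma^2\psi^2\le\kappa+\eta\psi^2.$$
Since $y\psi^2\le(y-1)^2/\max\{1,y\}$, condition (2) follows.

Lemma 3 now yields
$$r_\pi(\mu)\le\frac{1+31\eta}{1+32\eta}\,\varepsilon(\mu),\qquad\mu\in I.\tag{13}$$

It remains to count the thresholds. On $[s_i,s_{i+1}]$ we have $v\le(1+2\gamma^2)v(s_i)$. So each grid step, except possibly the last, contributes at least $1/\lambda$ to $\int ds/(2v^2)$. Over the whole grid this integral is at most $\Lambda(\varepsilon)+\alpha/v_*$. The number of thresholds is therefore at most
$$\lambda\Big(\Lambda(\varepsilon)+\frac\alpha{v_*}\Big)+2n+2\le\lambda\Lambda(\varepsilon)+\frac{(\lambda+3)\alpha}{v_*}.\tag{14}$$
If the battery is larger, give the remaining levels threshold zero. They are never reached.

**The tables for $M>1$.** If $I$ is a single point, one table suffices. Otherwise choose $\mu_-=\nu_0<\cdots<\nu_M=\mu_+$ so that each band $[\nu_{m-1},\nu_m]$ contributes $\Lambda(\varepsilon)/M$ to the integral. Let
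$$I_m=I\cap[e^{-v_*}\nu_{m-1},\ e^{v_*}\nu_m],$$
and let $\pi_m$ be the threshold policy constructed above for the restriction of $\varepsilon$ to $I_m$. The integral over $I_m$ is at most $\Lambda(\varepsilon)/M+1/v_*$. By (14), every $\pi_m$ fits in the stated battery with $C=\lambda+(\lambda+3)\alpha$.

**The switching rule.** In memory state $m$, follow $\pi_m$. Fix $x_0$ larger than all thresholds, and call an update *late* if its inter-update time $X$ exceeds $x_0$. A late update is triggered by an arrival to an empty battery, and it leaves the battery empty. Its overshoot $X-x_0$ is exponential with rate $\mu$, independently of the history up to the moment the age reached $x_0$.

Fix $T>x_0$. The memory changes only at late updates:

- if $m<M$ and $X-x_0\le x_0e^{-\nu_mT}$, it moves to $m+1$;
- if $m>1$ and $X-x_0>T$, it moves to $m-1$.

This is a deterministic $M$-state policy. At late updates, the memory forms an irreducible birth-death chain. Its stationary law $w$ satisfies
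$$\frac{w_{m+1}}{w_m}=\frac{1-\exp(-\mu x_0e^{-\nu_mT})}{e^{-\mu T}}=\Theta(1)\,e^{(\mu-\nu_m)T}.\tag{15}$$
Here and below, the implied constants are independent of $T>x_0$ and $\mu\in I$.

A cycle between late updates in memory state $m$ has the same law as under $\pi_m$ alone. Let $L_m(\mu)$ be its mean length, which does not depend on $T$. The Markov renewal-reward theorem gives
$$r_\pi(\mu)=\frac{\sum_mw_mL_m(\mu)\,r_{\pi_m}(\mu)}{\sum_mw_mL_m(\mu)}.\tag{16}$$

The quantities in (16) are bounded uniformly on $I$. Any inter-arrival gap longer than $Bx_0$ ends a cycle, so Wald's identity gives $x_0\le L_m(\mu)\le e^{\mu_+Bx_0}/\mu_-$. The age never exceeds the larger of $x_0$ and the time since the last arrival (or since time zero), so $r_{\pi_m}(\mu)\le2\mu_+x_0+1$.

Let $\mu\in[\nu_{m_0-1},\nu_{m_0}]$, and suppose $\mu\notin I_m$. Multiply the ratios (15) from $m_0$ to $m$. Every exponent in the product is non-positive, and the last is at most $-v_*\mu_-T$. Hence
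$$w_m/w_{m_0}=O(e^{-v_*\mu_-T}).$$
So the tables with $\mu\notin I_m$ contribute to (16) an amount that tends to zero as $T\to\infty$, uniformly on $I$. The other tables satisfy (13), which leaves a margin of at least $\eta\varepsilon_{\min}/(1+32\eta)$. For large enough $T$, the policy therefore meets $\varepsilon$. $\blacksquare$

### F. The Proof of Theorem 3

Fix $\delta\in(0,1)$, and take $\gamma$ and $C$ valid for both Theorems 1 and 2. A constant tolerance $\varepsilon\le\gamma^2$ is $\gamma$-regular, and $\Lambda(\varepsilon)=MBx/\varepsilon$. Applying Theorem 1 to constants $\varepsilon>r^*$ gives
$$r^*\ge\min\{\gamma^2,(1-\delta)x\},\qquad r^*\ge\frac1{100B^2}.\tag{17}$$
By Theorem 2,
$$r^*\le\varepsilon\quad\text{whenever}\quad\varepsilon\le\gamma^2\ \text{ and }\ \frac{(1+\delta)x}{\varepsilon}+\frac{C}{B\sqrt\varepsilon}\le1.\tag{18}$$

For (a), take $\delta=1/2$. The lower bound follows from (17). For the upper bound, use (18) with $\varepsilon=3x+4C^2/B^2$ if this is at most $\gamma^2$. Otherwise $x+B^{-2}$ exceeds an absolute constant, and it suffices that updating at every arrival gives $r^*\le1$.

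For (b), take $\varepsilon=(1+2\delta)x$. Since $x\to0$ and $B^2x\to\infty$, the conditions in (18) eventually hold. Together with (17), this gives $(1-\delta)x\le r^*\le(1+2\delta)x$ far enough along the sequence. As $\delta$ is arbitrary, $r^*/x\to1$. $\blacksquare$
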